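# A DIRECT PROOF OF THE DISCRETE SEPARATION THEOREM FOR INTERSECTING FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lawler derived Frank's discrete separation theorem for intersecting families of subsets of a finite set from a theory of polymatroidal network flows. We give a short direct proof, which treats real and integer values together. Submodularity is used only to show that intersecting tight sets have a tight union and a tight intersection. The same argument proves Lawler's max-flow min-cut formula, with integrality, for networks which have compliant capacities and lower bounds and admit a feasible flow. Two further statements of his about cuts fail as printed. We give counterexamples, and prove a corrected formula for nonnegative flows.

## 1. INTRODUCTION

The discrete separation theorem of FRANK [2,3] tells when a modular function can be placed between a supermodular and a submodular function, and says that it can be chosen integral when they are integral. In its general form the two functions are defined only on intersecting families. This form is Theorem 4.1 of LAWLER [9], and is the one theorem proved in that paper. It is deduced there from a max-flow min-cut theorem which extends the augmenting path theory of LAWLER & MARTEL [10], and whose proof is omitted.

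The shortest route known to us has two stages. First, the truncation theorem replaces the given functions by functions which are submodular and supermodular on all pairs; this is usually proved by uncrossing two partitions (see [4,12]). The new functions are then separated, by polymatroid intersection or, more briefly, by an induction on the ground set as in FRANK [4]. Recently LI & DEVOS [11] gave a short induction for a related theorem of Lovász on jump systems. To apply it here one would still need the sum theorem for jump systems and a passage from intersecting families to such systems.

The proof in Section 3 has a single stage. We take vectors $x\le y$, one obeying the capacities and the other the lower bounds, as close together as possible. If they differ, we let the difference move from element to element in all possible ways. The set of elements it can reach violates Frank's condition. There is no truncation, induction on the ground set, augmenting path lemma or linear programming duality, and the given functions are never altered.

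The device of collecting everything reachable by single exchanges is adapted from the proof of the tree-packing theorem in DIESTEL [1, Section 2.4]. It also recalls the Gallai-Edmonds decomposition. Moving a discrepancy by local exchanges is the basis of the push-relabel algorithms of FUJISHIGE & ZHANG [7] and FRANK & MIKLÓS [5], which use distance labels to obtain polynomial running times. We use no labels and claim no running time. Our contribution is the observation that tight sets survive these exchanges well enough to supply both partitions in Frank's condition directly.

In Sections 4 and 5 we apply the argument to Lawler's networks. For earlier treatments of flows with such upper and lower bounds see HASSIN [8] and FRANK & TARDOS [6]. Section 5 also contains the two corrections to [9], neither of which affects the separation theorem.

Only one fact is used without proof, and only for real data: a linear function which is bounded below on a nonempty polyhedron attains its minimum there.

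## 2. PRELIMINARIES

Throughout, $K$ is either $\mathbb R$ or $\mathbb Z$, and all given functions and all vectors take values in $K$. Let $E$ be a finite set. A vector $x\in K^E$ is identified with the modular function $x(Y)=\sum_{e\in Y}x(e)$, and $\chi_e$ is the unit vector of $e$. A *small* $\delta$ means $1$ if $K=\mathbb Z$, and a sufficiently small positive number if $K=\mathbb R$. In either case $\delta$ exceeds none of the finitely many positive slacks under consideration.

A family of subsets of $E$ is *intersecting* if it contains $X\cup Y$ and $X\cap Y$ for any two members $X,Y$ which meet. *Capacity constraints* $(\mathcal C,c)$ consist of an intersecting family and a function on it such that

$$c(X)+c(Y)\ge c(X\cup Y)+c(X\cap Y)\qquad\text{whenever }X\cap Y\ne\emptyset .$$

*Lower bound constraints* $(\mathcal L,\ell)$ are defined by the reverse inequality. By convention every family contains $\emptyset$, with value $0$.

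A vector $x$ is *feasible* for $(\mathcal C,c)$ if $x(Y)\le c(Y)$ for all $Y\in\mathcal C$. The members for which equality holds are then called *$c$-tight*. If two $c$-tight sets $X,Y$ meet, then

$$c(X)+c(Y)=x(X\cup Y)+x(X\cap Y)\le c(X\cup Y)+c(X\cap Y)\le c(X)+c(Y),$$

so their union and intersection are $c$-tight. Consequently:

(2.1) If $e$ lies in a tight set, then the intersection of all tight sets containing $e$ is tight. We call it the *smallest* tight set containing $e$.

(2.2) A union of tight sets is partitioned by its maximal tight subsets.

Feasibility for $(\mathcal L,\ell)$ means $x(X)\ge \ell(X)$ for all $X\in\mathcal L$, and the same statements hold for *$\ell$-tight* sets.

## 3. THE SEPARATION THEOREM

**THEOREM 3.1** (Discrete separation theorem)

*Let $(\mathcal C,c)$ and $(\mathcal L,\ell)$ be capacity and lower bound constraints on $E$. Some $x\in K^E$ is feasible for both if and only if*

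$$\sum_k \ell(X_k)\le\sum_k c(Y_k)\tag{3.1}$$

*whenever $\{X_k\}\subseteq\mathcal L$ and $\{Y_k\}\subseteq\mathcal C$ are partitions of the same subset of $E$. In particular, $x$ can be chosen integral if $c$ and $\ell$ are integral.*

PROOF. If $x$ exists, its value on the partitioned set lies between the two sides of (3.1).

For the converse, consider pairs $(x,y)$ with $x\le y$, where $x$ is feasible for $(\mathcal C,c)$ and $y$ is feasible for $(\mathcal L,\ell)$. Such pairs exist: take $x$ very negative and $y$ very positive. Keep only the pairs which minimize the *gap* $y(E)-x(E)$. If the gap is zero, then $x=y$ and we are done, so suppose it is positive.

Call two of these pairs *neighbors* if one arises from the other by moving a positive amount between two coordinates of $x$, or between two coordinates of $y$. Fix a connected component $G$ of this neighbor relation. Call $e$ *open* in $(x,y)$ if $x(e)<y(e)$, and put

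$$Z=\{e\in E : e\text{ is open in some pair of }G\}.$$

We make two observations about an arbitrary pair $(x,y)$ of $G$.

(a) *Every open element $e$ lies in a $c$-tight subset of $Z$.*

Some $c$-tight set contains $e$, for otherwise raising $x(e)$ by a small $\delta$ would reduce the gap. Let $Y$ be the smallest one, and let $f\in Y-\{e\}$. Every $c$-tight set containing $e$ contains $f$, so for small $\delta$ the pair $(x+\delta(\chi_e-\chi_f),\,y)$ is a neighbor. In it $f$ is open. Hence $Y\subseteq Z$.

(b) *If an element lies in a $c$-tight subset $Y$ of $Z$, then it lies in a $c$-tight subset of $Z$ in every neighboring pair.*

Only a change of $x$ matters, say to $x'=x+\varepsilon(\chi_p-\chi_q)$ with $\varepsilon>0$. If $q\notin Y$, then $Y$ stays tight. Suppose $q\in Y$. Since $x(p)<x'(p)\le y(p)$, observation (a) gives a set $Y'\subseteq Z$ which contains $p$ and is tight for $x$. It also contains $q$, because $x'$ is feasible. Thus $Y$ and $Y'$ meet, and $Y\cup Y'$ is tight for $x$. This union contains both $p$ and $q$, so it is tight for $x'$.

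Now fix a pair $(x,y)$ of $G$. Each element of $Z$ is open somewhere in $G$, so by (a) and (b) it lies in a subset of $Z$ which is $c$-tight for $x$. By (2.2), $Z$ has a partition into such sets $Y_k$. Symmetrically, replacing $(x,y,c,\ell)$ by $(-y,-x,-\ell,-c)$, we see that $Z$ has a partition into sets $X_k$ which are $\ell$-tight for $y$. Since $x$ and $y$ agree outside $Z$,

$$\sum_k\ell(X_k)-\sum_k c(Y_k)=y(Z)-x(Z)=y(E)-x(E)>0,$$

contrary to (3.1). $\square$

## 4. FEASIBLE FLOWS WITH LOWER BOUNDS

We now apply the same argument to networks. Following [9], call $(\mathcal C,c)$ and $(\mathcal L,\ell)$ *compliant* if, whenever $X\in\mathcal C$ meets $Y\in\mathcal L$, we have $X-Y\in\mathcal C$, $Y-X\in\mathcal L$ and

$$c(X)-\ell(Y)\ge c(X-Y)-\ell(Y-X).\tag{4.1}$$

The second part of the next lemma is essentially Lemma 5.1 of [9].

**LEMMA 4.1** *For compliant constraints there is a vector feasible for both. If $u$ is any such vector, $X$ is $c$-tight and $Y$ is $\ell$-tight, then $X-Y$ is $c$-tight and $Y-X$ is $\ell$-tight.*

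PROOF. Take two partitions as in (3.1). If a block $X$ of the $\mathcal C$-partition meets a block $Y$ of the $\mathcal L$-partition, replace them by $X-Y$ and $Y-X$. The partitioned set shrinks, and by (4.1) the quantity $\sum c-\sum\ell$ does not increase. When nothing is left this quantity is $0$. So (3.1) holds and Theorem 3.1 applies.

The second assertion is trivial if $X$ and $Y$ are disjoint. Otherwise

$$c(X)-\ell(Y)=u(X-Y)-u(Y-X)\le c(X-Y)-\ell(Y-X),$$

and (4.1) forces equality. $\square$

Let $(N,A)$ be a finite directed multigraph. Each node $i$ has two *ports*: the set $A_i^+$ of entering arcs and the set $A_i^-$ of leaving arcs. Each port carries capacity constraints and lower bound constraints. For a subset $X$ of a port put

$$d(X)=\min\sum_k c(X_k),\qquad m(X)=\max\sum_k\ell(X_k),$$

over partitions of $X$ into members of $\mathcal C$ and of $\mathcal L$ respectively. Here $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. We write $d_i^\pm,m_i^\pm$ to indicate the port.

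A *dual structure* consists of a bipartition $S,T$ of $N$ and a bipartition $L,U$ of $A$, empty parts being allowed. Its *capacity* is

$$\sum_{i\in S}\bigl[d_i^-(A_i^-\cap U)-m_i^+(A_i^+\cap U)\bigr]+\sum_{i\in T}\bigl[d_i^+(A_i^+\cap L)-m_i^-(A_i^-\cap L)\bigr],$$

denoted by $\operatorname{cap}(S,T,L,U)$.

**THEOREM 4.2** (Feasibility theorem)

*Suppose the constraints at each port are compliant, and let $b\in K^N$ with $b(N)=0$. There is a flow $x\in K^A$ satisfying all port constraints, with $x(A_i^-)-x(A_i^+)=b(i)$ for every $i$, if and only if $b(S)\le\operatorname{cap}(S,T,L,U)$ for every dual structure.*

PROOF. We measure flow at every port in the direction of its node. At the ports $A_i^-$ this replaces $x$ by $-x$, the capacities by $(\mathcal L,-\ell)$ and the lower bounds by $(\mathcal C,-c)$. Compliance is preserved.

Put $V=N\cup A$, extend $b$ by zero to $V$, and represent a dual structure by the set $Z=S\cup L$. A port $P$ at node $i$ now contributes $d(P\cap Z)$ to the capacity if $i\notin Z$, and $-m(P-Z)$ if $i\in Z$.

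A *state* assigns to each port $P$ a vector $u_P$ feasible for its constraints. States exist by Lemma 4.1. Extend $u_P$ to $V$ by giving it the value $-u_P(P)$ at the node $i$ of the port and zero elsewhere. Then

$$
\begin{aligned}
u_P(Z)&=u_P(P\cap Z)\le d(P\cap Z) &&\text{if } i\notin Z,\\
u_P(Z)&=-u_P(P-Z)\le -m(P-Z) &&\text{if } i\in Z.
\end{aligned}\tag{4.2}
$$

The *excess* of a state is $z=b-\sum_P u_P$, and $z(V)=0$. Zero excess at an arc says that its two ends agree on its flow. Zero excess at a node is the equation prescribed there. So the required flows are the states with $z=0$, and summing (4.2) over the ports proves necessity.

For sufficiency, choose a state minimizing $\sum_{v\in V}\max(z(v),0)$. (For $K=\mathbb R$ this is a linear program, with one extra variable for each $v$.) If the minimum is zero then $z=0$, so suppose it is positive.

Let $p,q$ be distinct elements of $P\cup\{i\}$, where $P$ is a port at $i$. A *transfer from $p$ to $q$* adds $\varepsilon(\chi_p-\chi_q)$ to $u_P$, where $0<\varepsilon\le z(p)$, provided $u_P$ stays feasible. It moves $\varepsilon$ of excess from $p$ to $q$. By minimality $z(q)\ge0$ beforehand. Hence the new state is again minimizing, and the transfer can be reversed.

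Let $G$ be the set of states reachable by transfers, and let $Z$ be the set of elements having positive excess in some state of $G$. Transfers never touch an element of negative excess, so $z(Z)>0$ in every state of $G$. We show that equality holds in (4.2) for every port. This gives $b(S)-\operatorname{cap}(S,T,L,U)=z(Z)>0$ and completes the proof.

Fix a port $P$ at a node $i$, and put $Q=P\cup\{i\}$. A *barrier* is a $c$-tight set or a set $Q-Y$ with $Y$ $\ell$-tight. Since $u_P(Q-Y)=-u_P(Y)$, every constraint of the port is an upper bound on some $u_P(W)$, and the barriers are the sets $W$ whose bound is attained. Thus, when $z(p)>0$, a transfer from $p$ to $q$ is possible exactly when every barrier containing $p$ contains $q$. We claim:

(4.3) *If $e\in Q\cap Z$ and $f\in Q-Z$, then in every state of $G$ some barrier contains $e$ and misses $f$.*

This holds in a state with $z(e)>0$, for otherwise a transfer would give $f$ positive excess. It remains to show that it survives a transfer in this port, say from $p$ to $q$. Let $W$ be a barrier containing $e$ and missing $f$ before the transfer. If $q\notin W$, then $W$ remains a barrier. Suppose $q\in W$. As $z(p)>0$, some barrier $W'$ contains $p$ and misses $f$, and $W'$ must contain $q$. Then $W\cup W'$ is a barrier, as we see in three cases:

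- If both sets are $c$-tight, they meet in $q$, so their union is $c$-tight.
- If they are $Q-Y$ and $Q-Y'$, then $Y$ and $Y'$ meet in $f$, so $Y\cap Y'$ is $\ell$-tight.
- If they are a $c$-tight set $X$ and a set $Q-Y$, their union is $Q-(Y-X)$, and Lemma 4.1 applies.

The union contains $p$ and $q$, so it remains a barrier after the transfer. This proves (4.3).

Suppose $i\notin Z$, and let $e\in P\cap Z$. By (4.3) some barrier contains $e$ and misses $i$, so $e$ lies in a $c$-tight set. By (2.1) and Lemma 4.1, the smallest such set lies inside every barrier containing $e$. By (4.3) it therefore lies inside $Z$. So $P\cap Z$ is a union of $c$-tight sets.

Suppose $i\in Z$, and let $f\in P-Z$. Some barrier contains $i$ and misses $f$, so $f$ lies in an $\ell$-tight set. By (2.1) and Lemma 4.1, the smallest such set is disjoint from every barrier missing $f$, and hence from $Z$. So $P-Z$ is a union of $\ell$-tight sets.

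In both cases (2.2) gives equality in (4.2). $\square$

## 5. MAXIMAL FLOWS

Fix a source $s$ and a sink $t\ne s$. A flow is *feasible* if it satisfies the port constraints and is conserved at all other nodes. Its *value* is its net outflow from $s$. In both theorems below, a minimum of $+\infty$ is to mean that the values are unbounded above.

**THEOREM 5.1** (Max-flow min-cut theorem)

*Suppose the constraints at each port are compliant and a feasible real flow exists. Then the maximum value of a feasible flow equals the minimum capacity $\mu$ of a dual structure with $s\in S$ and $t\in T$. If the data are integral and $\mu$ is finite, an integral flow attains the maximum.*

PROOF. Let $v_0$ be the value of any feasible flow. By Theorem 4.2 over $\mathbb R$, we have $v_0\le\mu$. Take any $v\in K$ with $v_0\le v\le\mu$, and put $b=v(\chi_s-\chi_t)$. The condition of Theorem 4.2 holds when $s\in S$ and $t\in T$, by the choice of $v$. For every other $S$ we have $b(S)\le v_0(\chi_s-\chi_t)(S)$, so the condition holds because there is a flow of value $v_0$. Hence there is a flow in $K^A$ of value $v$. If $\mu$ is finite, it lies in $K$ and we take $v=\mu$. $\square$

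This is the formula of [9, Theorem 5.2]. Supplement (i) of that theorem concerns ring families, for which closure and the submodular or supermodular inequality hold for all pairs. Merging the blocks of a partition then gives $d=c$ on $\mathcal C$ and $m=\ell$ on $\mathcal L$, as the supplement asserts.

Supplement (ii) asserts that, for extended polymatroids and contrapolymatroids, $L$ and $U$ need only partition the arcs between $S$ and $T$. This is false. Take arcs $e=(s,t)$, $f=(s,r)$ and $g=(r,s)$. On every nonempty subset of every port put $c=1$ and $\ell=0$, except that $\ell(\{f\})=1$ at the port $A_r^+$. These constraints are compliant. The only feasible flow has $x(f)=x(g)=1$ and $x(e)=0$, and its value is $0$. But $e$ crosses every cut, and the nonzero lower bound can be counted only when $r\in S$, in which case $f$ does not cross. So every structure restricted to crossing arcs has capacity at least $1$.

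We turn finally to the model of [9, Section 3], in which the capacities are nonnegative and the only lower bound is $x\ge0$. Theorem 3.4 of [9] states its cut formula in terms of $d$, and this also needs correction. Take three arcs $e,f,g$ from $s$ to $t$, with the constraints $x(e)+x(f)\le1$ at $s$ and $x(f)+x(g)\le1$ at $t$. The maximum value is $2$. Finite capacity would require $U\in\{\emptyset,\{e,f\}\}$ and $L\in\{\emptyset,\{f,g\}\}$, and no such sets partition the arcs.

The remedy is to allow coverings. For a subset $X$ of a port $P$, put

$$\bar d(X)=\min\{d(Y):X\subseteq Y\subseteq P\}.$$

An *arc-partitioned cut* is a bipartition $S,T$ of $N$ with $s\in S$ and $t\in T$, together with a bipartition $L,U$ of the arcs from $S$ to $T$.

**THEOREM 5.2** (Nonnegative flows)

*Suppose each port carries only capacity constraints, with $c\ge0$. The maximum value of a nonnegative feasible flow equals the minimum of*

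$$\sum_{i\in S}\bar d_i^-(A_i^-\cap U)+\sum_{i\in T}\bar d_i^+(A_i^+\cap L)\tag{5.1}$$

*over arc-partitioned cuts. If the capacities are integral and the minimum is finite, an integral flow attains the maximum.*

PROOF. Since $x\ge0$, the value is at most $x(U)+x(L)$, which is at most (5.1). So we may assume that the values are bounded above.

Subdivide each arc $e=(i,j)$ by a new node $w$ into $e'=(i,w)$ and $e''=(w,j)$, which take the place of $e$ at $i$ and $j$. At $w$ impose only the lower bound $x(e')\ge0$. Compliance holds vacuously and the zero flow is feasible. Theorem 5.1 gives a maximum flow, integral if the data are, and a dual structure $(S,T,L,U)$ whose capacity is its value.

This capacity is finite, so all its $m$-terms are zero. If an original arc $e$ goes from $S$ to $T$, then $e'\in U$ or $e''\in L$, for otherwise $w$ would contribute an infinite $d$-term. Assign $e$ to $U$ if $e'\in U$, and to $L$ otherwise. For the resulting arc-partitioned cut, each term of (5.1) is at most the corresponding $d$-term of the dual structure. So (5.1) is at most the maximum value. $\square$

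For polymatroid constraints $\bar d=c$, and Theorem 5.2 becomes the max-flow min-cut and integrality theorems of [10].
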